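# Exact Fisher Market Equilibrium via Few Phases of Low-Precision Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute an exact equilibrium of a linear Fisher market with integer data in $m\sqrt{\nu}\,L^{O(1)}$ expected arithmetic operations, or in $m^{1+o(1)}\sqrt{\nu}\,L^{O(1)}$ operations deterministically. Here $m$ is the number of nonzero utilities, $\nu$ is the smaller of the number of buyers and the number of goods, and $L$ is logarithmic in the size of the market and in the input numbers. The algorithm is a reduction to minimum cost flow on $O(L)$-bit integers. It exploits the fact that an equilibrium, although it may involve numbers of about $\nu L$ bits, has only about $\sqrt{\nu}$ relevant orders of magnitude.

## 1 Introduction

We give a faster exact algorithm for Fisher's market with linear utilities. The market has buyers, each with a given amount of money, and divisible goods. One must find prices, and an optimal bundle for every buyer at these prices, so that all goods are sold and all money is spent.

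Let $n$ count buyers and goods together, let $\nu$ be the size of the smaller of these two sets, and let $m$ be the number of nonzero utilities. Utilities are integers bounded by $U$, and the budgets are integers with sum $M$. Our algorithm takes
$$m\sqrt{\nu}\,\log^{O(1)}(nUM)$$
expected operations (Theorem 17). For polynomially bounded data, this is $\tilde O(n^{3/2})$ on sparse markets and $\tilde O(n^{5/2})$ on all markets. As in the bounds quoted below, an arithmetic operation on rationals of polynomial length counts as one step. The algorithm is not strongly polynomial.

### 1.1 Prior algorithmic results

Equilibria are captured by the convex programs of Eisenberg and Gale [7] and Shmyrev [14]. Devanur, Papadimitriou, Saberi and Vazirani [6] gave the first exact polynomial time algorithm, using $O(n^4(\log n+n\log U+\log M))$ max-flow computations. Ye [19] gave an interior point algorithm. Orlin [12] obtained a faster scaling algorithm, and also a strongly polynomial one that takes $O(n^4\log n)$ operations. Végh [17] derived another strongly polynomial algorithm from a general method for convex cost flows.

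Approximate solutions can be found much faster, by the convex flow algorithms of Chen et al. [5] and of Jiang, Li, Sidford and Zhang [9]. The latter takes $\tilde O((n\sqrt m+m)\log(W/\delta))$ time for accuracy $\delta$, where $W$ measures the data. A sufficiently good approximation can be rounded to an equilibrium [19, 4], but the worst-case guarantees for rounding require on the order of $\nu\log U$ correct bits. So even a solver that spent linear time per bit would only give a bound of about $m\nu$. For polynomially bounded data, we know of no earlier worst-case bound below $m\nu$.

### 1.2 Algorithmic contributions of this paper

The first contribution is structural. Measure magnitudes in digits of $\Theta(\log(nUM))$ bits. Then the nonzero slacks of the equilibrium prices have only $O(\sqrt{\nu\log 2\nu})$ different magnitudes. A similar bound holds for the imbalances of sets that exchange very little money with the rest of the market (Section 4).

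Treating every pair of a flow magnitude and a slack magnitude separately would bring us back to $\nu$ phases. The second contribution is an algorithm that pays for the sum of the two counts rather than their product, without knowing the magnitudes in advance (Section 7).

Several tools are borrowed. Fixing variables by solving a rounded problem is due to Tardos [16]. Contracting edges and skipping idle scales follows Orlin [11, 12] and Végh [17]. Our piecewise linear price updates follow [8, 1]. Lemma 3 is a variant of a lemma of Goemans reported in [13], and Lemma 5 uses the greedy spanner of [2]. Karczmarz, Nadara and Sokołowski [10] exploited the contrast between short and long paths with small rational weights in their work on exact shortest paths.

## 2 Fisher's linear case as a flow problem

Let $B$ be the set of buyers and $A$ the set of goods, with one unit of each good. Buyer $i$ has money $w_i\in\mathbb Z_{>0}$ and utility $u_{ij}\in\mathbb Z_{\ge0}$ for good $j$. The graph $G=(V,E)$ has $V=A\cup B$ and an edge directed from $i$ to $j$ whenever $u_{ij}>0$. As usual, we assume that no vertex is isolated.

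A *potential* is a positive vector $\pi$ indexed by $V$. For a good, $\pi_j$ is its price. For a buyer, $\pi_i$ is the price she pays per unit of utility. The *slack* of an edge $e=(i,j)$ and the *demand* of a set $S\subseteq V$ are
$$s_e(\pi)=\ln\frac{\pi_j}{u_{ij}\pi_i},\qquad d(S,\pi)=\sum_{j\in S\cap A}\pi_j-w(S),$$
where $w(S)$ is the money of the buyers in $S$. The signed sum of slacks around a cycle does not depend on $\pi$.

For a vector $x$ on the edges, let $\partial x(S)$ be the flow entering $S$ minus the flow leaving $S$. An equilibrium is a pair $(\pi,x)$ with
$$x_e\ge0,\quad s_e(\pi)\ge0,\quad x_es_e(\pi)=0\quad(e\in E),\qquad \partial x(v)=d(v,\pi)\quad(v\in V).$$
Buyer $i$ then receives $x_{ij}/\pi_j$ units of good $j$. An equilibrium exists, and its potential $\pi^*$ is unique [7]. We fix one equilibrium flow $x^*$ for the analysis, and write $s^*_e=s_e(\pi^*)$ and $d^*(S)=d(S,\pi^*)$. An edge is *tight* if $s^*_e=0$. The *error* of a potential $\pi$ is $\max_v|\ln(\pi^*_v/\pi_v)|$.

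Let $R$ be the least power of two that is at least $(2mnUM)^{10}$, and let $L=\log_2R$. We freely bound small polynomials in $m,n,U,M$ by $R$. The *depth* of a real number $z$ is
$$\operatorname{dep}z=\lfloor-\log_R|z|\rfloor,$$
with $\operatorname{dep}0=\infty$ and $R^{-\infty}=0$. Also put
$$K=4\lceil\sqrt\nu\rceil,\qquad N=\sqrt{\nu\log_2 2\nu}.$$

**Lemma 1** *Every vertex $v$ has $1/(nU)\le\pi^*_v\le M$. In every equilibrium flow, some edge at $v$ carries at least $1/(n^2U)$.*

**Proof:** The prices sum to $M$. Buyer $i$ spends at least $1/n$ on some good $j$, so $\pi^*_i=\pi^*_j/u_{ij}$ lies in $[1/(nU),M]$. Every good $j$ has a neighbor $i$, so $\pi_j^*\ge\pi_i^*\ge1/(nU)$. This price is paid along fewer than $n$ edges. ∎

The *height* of a positive rational is the larger of its numerator and denominator in lowest terms. If $r\ne1$ has height at most $H$, then $|\ln r|\ge1/H$.

Fix one of $A,B$ with $\nu$ vertices and call it the small side. The *size* of a vertex set is its number of vertices on the small side. A path with $2k$ edges has size at least $k$.

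Consider a tree in $G$ with vertex set $C$ and at least one edge. Its *basic potential* is the unique potential $\varphi$ on $C$ that gives all tree edges slack zero and has $d(C,\varphi)=0$.

**Lemma 2** *The entries of the basic potential of a tree of size $k$ have height at most $R^k$.*

**Proof:** Remove the leaves that lie on the large side. At most $k-1$ vertices of that side remain, and hence at most $2k-2$ edges. Let $P$ be the product of the utilities on these edges. Give one remaining vertex the value $P$ and propagate it through the whole tree with zero slack. Every good gets an integer value at most $UP^2$. Every buyer gets such an integer, possibly divided by one utility. After scaling the prices to sum to $w(C)$, all heights are at most $nMU^{4k}\le R^k$. ∎

A *small instance* is a minimum cost flow instance whose finite data are integers of absolute value $R^{O(1)}$. We use two results on instances with $\mu$ arcs and integer data bounded by $W$. An integral optimal flow can be found deterministically in $\mu^{1+o(1)}\log^2(2W)$ time [3]. It can also be found in $\mu\log^{O(1)}(2\mu W)$ expected time by a Las Vegas algorithm [18, Theorem 2.1].

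Solving an instance will include finding optimal dual variables. These are shortest path distances in the residual network from a new source joined to all vertices at zero cost. They can be read off a second instance that sends one unit from this source to every vertex. Our instances always have a finite optimum, so infinite capacities can be replaced by sufficiently large ones.

We also use *conformal decomposition*. Any vector $y$ on the arcs of a network is a sum of flows on paths and cycles that use an arc forward only if $y$ is positive there, and backward only if $y$ is negative there. The paths carry $\frac12\sum_v|\partial y(v)|$ in total.

## 3 High level idea of the algorithm

Approximate prices need not reveal even roughly where the money flows. A long cycle whose utilities almost cancel can divert a large amount of it. So until the prices are known exactly, we keep no flow. We keep only upper bounds on $x^*$, encoded by edge *labels* $\ell_e$, together with a potential $\pi$ and an integer $h$.

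**Invariant:** The error of $\pi$ is at most $R^{-h}$, and $x^*_e\le R^{1-\ell_e}$ for every edge $e$.

A *phase* scans the flow magnitudes $R^{-a}$ from large to small, and we call $a$ the *level*. Along the way it grows a set $F$ of edges known to be nearly tight. At each level it contracts $F$, ignores the edges whose labels show them to be negligible, and solves one small instance on the rest. Each edge of this instance either joins $F$ or receives the label $a$. When the scan is over, $F$ is used to improve $\pi$.

Each level costs one digit in our bound on the slacks in $F$. However, each instance resolves the largest slack among its edges to six further digits, as far as the current bound on $F$ allows. Roughly speaking, an edge of positive slack is therefore pushed down several levels per phase, and this happens for all slack magnitudes at the same time. The number of phases is then proportional to the number of levels plus the number of slack magnitudes.

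## 4 Why an equilibrium has few scales

This section is used only in the analysis.

**Lemma 3** *Fix $q\le R/8$ real numbers. Their nonzero integer combinations with coefficients in $[-R,R]$ have at most $8q$ distinct depths.*

**Proof:** Otherwise we can choose $4q$ combinations whose depths are distinct and have the same parity. In decreasing order of absolute value, each is more than $R$ times the next. Hence their $(R/2)^{4q}$ sums with coefficients in $\{0,\dots,R/2-1\}$ are distinct. Each sum is a combination of the original numbers with integer coefficients in $[-2qR^2,2qR^2]$. There are at most $R^{3q}$ such combinations, which is impossible since $R>16$. ∎

**Lemma 4** *Let $k\ge1$ be an integer. If every component of a subgraph of $G$ has size at least $k$, then its vertices can be partitioned among at most $\nu/k$ of its subtrees, each of diameter at most $8k$.*

**Proof:** Choose a maximal set of centers at pairwise distance more than $4k$. The balls of radius $2k$ around them are disjoint. Each ball is a whole component or contains a path of $2k$ edges, so it has size at least $k$. Every vertex is within distance $4k$ of a center, and a breadth first search from all centers at once gives the trees. ∎

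**Lemma 5** *The nonzero slacks $s^*_e$ have $O(N)$ distinct depths.*

**Proof:** Let $g=2\lceil\log_22\nu\rceil$ and $k=\lceil\sqrt{\nu/g}\rceil$. Every component of the graph of tight edges contains an edge and has demand zero. Thus $\pi^*$ is a basic potential on it.

Put the vertices of all components of size at most $k$ into a single *cluster*. Split the other components into clusters by Lemma 4. This gives $t\le1+\nu/k$ clusters. For $v,v'$ in the same cluster, $\pi^*_v/\pi^*_{v'}$ has height at most $R^{2k}$. For the first cluster this follows from Lemma 2, and for the others the height is at most $U^{8k}$.

Let $H$ be the multigraph on the clusters formed by the edges with $s^*_e\le R^{-4kg}$. Consider a cycle of $H$ with at most $g$ edges, allowing loops and parallel pairs. Its signed sum of slacks is the logarithm of a product of at most $g$ utilities or their inverses and at most $g$ ratios within clusters. This product has height at most $R^{3kg}$. The sum has absolute value at most $gR^{-4kg}<R^{-3kg}$, so it is zero.

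Let $H'$ be a maximal subgraph of $H$ without cycles of length at most $g$. It has at most $2t$ edges. Otherwise it would contain a subgraph of minimum degree three, in which a ball of radius $g/2$ would have more than $2^{g/2}\ge t$ vertices.

Every other edge of $H$ closes a cycle of length at most $g$ with $H'$. So its slack is a combination of the slacks of $H'$ with coefficients $0,\pm1$. By Lemma 3, the nonzero slacks in $H$ have at most $16t$ depths. By Lemma 1, the slacks outside $H$ have depths between $-1$ and $4kg$. The total is $O(kg+\nu/k)=O(N)$. ∎

Call $S\subseteq V$ *detached* for a flow $x$ if every edge with exactly one end in $S$ has $x_e\le R^{-K}$.

**Lemma 6** *Let $x$ be any equilibrium flow. The nonzero demands $d^*(S)$ of the sets detached for $x$ have $O(\sqrt\nu)$ distinct depths.*

**Proof:** Let $k=K/4$. Call the components formed by the edges with $x_e>R^{-K}$ *blocks*. These edges are tight, and by Lemma 1 each block contains one of them. So on a block $C$ we have $\pi^*=\lambda_C\varphi$, where $\varphi$ is the basic potential of a spanning tree of the block and $\lambda_C$ is a scalar. It follows that
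$$d^*(C)=w(C)(\lambda_C-1).$$
Since $|d^*(C)|=|\partial x(C)|\le mR^{-K}$, we get $|\ln\lambda_C|\le2mR^{-K}$.

Call a block small if its size is at most $k$. Suppose two small blocks $C,C'$ are joined by a path of at most $8k$ tight edges. By Lemma 2, $\lambda_C/\lambda_{C'}$ has height at most $U^{8k}R^{2k}\le R^{3k}$. Its logarithm has absolute value at most $4mR^{-4k}<R^{-3k}$. Hence $\lambda_C=\lambda_{C'}$.

Now consider the components of the support of $x$. In a component of size at most $k$, all blocks have the same $\lambda_C$. This value is $1$, because the component has demand zero. Partition the other components by Lemma 4. Small blocks that meet the same tree have the same $\lambda_C$, and at most $\nu/k$ blocks are not small. So the numbers $\lambda_C-1$ take at most $2\nu/k$ nonzero values.

A detached set is a union of blocks. Its demand is therefore a combination of these values with integer coefficients between $0$ and $M$, and Lemma 3 applies. ∎

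## 5 Finding nearly tight edges

For $b\in\mathbb Z\cup\{\infty\}$, call $F\subseteq E$ *$b$-tight* if $s^*_e\le R^{-b}$ for all $e\in F$. The *components of $F$* are those of $(V,F)$, including single vertices. A potential *fits* $F$ if it gives slack zero to the edges of some spanning forest of $(V,F)$.

The next lemma is the step executed at each level. The number $b_O$ in it is not known to the algorithm.

**Lemma 7** *Suppose we are given a $b$-tight set $F$, a set $O\subseteq E\setminus F$, an integer $a\ge1$ and a potential $\pi$ such that:*

- *the error of $\pi$ is at most $R^{-a}$;*
- *$x^*_e\le R^{-a}$ for all $e\notin F\cup O$;*
- *$|d(C,\pi)|\le R^{3-a}$ for every component $C$ of $F$.*

*Let $b_O=\min_{e\in O}\operatorname{dep}s^*_e$. By solving one small instance whose size is linear in $|O|$, we can find a partition $O=O_1\cup O_2$ and a value $b'$ with*
$$\min(b,\,b_O+6)-1\le b'\le b,$$
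*such that $F\cup O_1$ is $b'$-tight and $x^*_e\le R^{1-a}$ for all $e\in O_2$.*

**Proof:** If $O$ is empty, take $b'=b$. Otherwise let $H$ be the multigraph with arc set $O$ whose vertices are the components of $F$ that meet $O$. For an oriented cycle $Z$ of $H$, possibly a loop, and a vector $c$ on $O$, write $c(Z)$ for the signed sum along $Z$.

*Costs.* Extend a spanning forest of $F$ to one of $F\cup O$. Take a potential $\varphi$ that gives its edges slack zero, and set $c_e=s_e(\varphi)$ for $e\in O$. Let $\gamma$ be an upper estimate of $\max_e|c_e|$ within a factor of two. Each nonzero $c_e$ is the signed sum of $s^*$ around a cycle in $F\cup O$, so $\operatorname{dep}\gamma\ge\min(b,b_O)-1$. Put
$$t=\min(b,\operatorname{dep}\gamma+7),\qquad \tau=R^{-t},\qquad b'=t-1.$$
Then $b'$ lies in the stated range.

Round $c_e$ to a multiple $\hat c_e$ of $\tau$ in $[c_e+n\tau,\ c_e+(n+2)\tau]$. If $\tau=0$, all costs are zero. A cycle $Z$ of $H$ extends to a cycle of $G$ through forest edges of $F$, so $|c(Z)-s^*(Z)|\le n\tau$. Therefore directed cycles have $\hat c(Z)\ge0$, and every cycle satisfies
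$$|\hat c(Z)-s^*(Z)|\le\eta:=3n^2\tau.\tag{1}$$

*Demands.* Let $\theta=R^{-a}$. For each vertex $C$ of $H$, take the interval of radius $(m+2M)\theta$ around $d(C,\pi)$ and round its ends outward to multiples of $\theta$. Require the net inflow at $C$ to lie in this interval. The restriction of $x^*$ to $O$ meets these requirements, since $|d^*(C)-d(C,\pi)|\le2M\theta$. For the rest of the proof, $x^*$ denotes this restriction.

Minimize the cost $\hat c$ over the nonnegative flows on $H$ that meet the requirements. The intervals are modeled by zero-cost arcs to a new root. In units of $\tau$ and $\theta$, this is a small instance. We obtain a flow $\hat x$ and reduced costs $\hat s\ge0$ with $\hat x_e\hat s_e=0$ for all $e$, and $\hat s(Z)=\hat c(Z)$ for all cycles $Z$.

*Comparison with the equilibrium.* Decompose $x^*-\hat x$ conformally. The paths carry at most $\xi:=n(m+2M+1)\theta$ in total. On a cycle $Z$ of the decomposition, forward arcs have $x^*_e>0$ and so $s^*_e=0$. Backward arcs have $\hat x_e>0$ and so $\hat s_e=0$. By (1),
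$$\sum_{e\text{ forward}}\hat s_e+\sum_{e\text{ backward}}s^*_e=\hat c(Z)-s^*(Z)\le\eta.$$
Hence each arc has $|x^*_e-\hat x_e|\le\xi$ or $\max(s^*_e,\hat s_e)\le\eta$. With complementary slackness, this gives
$$\hat x_e>\xi\ \Rightarrow\ s^*_e\le\eta,\qquad\qquad \hat s_e>\eta\ \Rightarrow\ x^*_e\le\xi.\tag{2}$$

*The partition.* Let the digraph $D$ contain every arc with $\hat s_e\le\eta$ and the reverse of every arc with $\hat x_e>\xi$. Let $O_1$ consist of the arcs with $\hat s_e\le\eta$ whose ends lie in one strongly connected component of $D$. Let $O_2=O\setminus O_1$.

An arc $e\in O_1$ lies on a directed cycle $Z$ of $D$. If $Z$ consists of $e$ and its reverse, then $s^*_e\le\eta$ by (2). Otherwise $Z$ is a cycle of $H$, and $s^*(Z)\le\hat s(Z)+\eta\le(n+1)\eta$. By (2), each backward arc of $Z$ has $s^*$-value at most $\eta$. So $s^*_e\le(2n+1)\eta\le R\tau=R^{-b'}$.

Let $e\in O_2$. If $\hat s_e>\eta$, then $x^*_e\le\xi$. Otherwise $e$ enters the set $S$ of vertices reachable in $D$ from its head. Every arc entering $S$ has $\hat x$-value at most $\xi$. Every arc leaving $S$ has $\hat s$-value above $\eta$, and so has $x^*$-value at most $\xi$. Since $\partial x^*(S)\le\partial\hat x(S)+\xi$, the total $x^*$-flow entering $S$ is at most $(m+1)\xi$. In both cases $x^*_e\le R\theta=R^{1-a}$. ∎

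## 6 Improving the prices

We first bound the error of a potential that nearly satisfies the equilibrium conditions after $F$ is contracted.

**Lemma 8** *Let $\varepsilon,\eta\ge0$, let $s^*_e\le\eta$ on $F$, and let $\pi$ fit $F$. Put $z_v=\ln(\pi^*_v/\pi_v)$. Suppose there is a flow $\hat x\ge0$ on $E\setminus F$ such that:*

1. *For $e\notin F$ we have $s_e(\pi)\ge-\eta$, and $s_e(\pi)\le\eta$ if $\hat x_e>0$.*
2. *For every component $C$ of $F$: if $z>\varepsilon$ throughout $C$, then $\partial\hat x(C)\le d(C,\exp(\varepsilon)\pi)$; and if $z<-\varepsilon$ throughout $C$, then $\partial\hat x(C)\ge d(C,\exp(-\varepsilon)\pi)$.*

*Then the error of $\pi$ is at most $\varepsilon+n\eta$.*

**Proof:** For $e=(i,j)$ we have $s^*_e=s_e(\pi)+z_j-z_i$. Suppose $\max z>\varepsilon+n\eta$. List the vertices by decreasing $z$, and let $S$ be the part of the list before the first gap larger than $\eta$, or the whole list if there is none. Then $z>\varepsilon$ on $S$. Along a forest edge $z$ changes by at most $\eta$, so $S$ is a union of components of $F$.

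An edge entering $S$ has $s^*_e>0$, so $x^*_e=0$. An edge leaving $S$ has $s_e(\pi)>\eta$, so $\hat x_e=0$. Hence
$$d^*(S)\le0\le\partial\hat x(S)\le d(S,\exp(\varepsilon)\pi).$$
If $S$ contains a good, the last term is less than $d^*(S)$. If it does not, the last term is $-w(S)<0$. Both are contradictions.

If $\min z<-\varepsilon-n\eta$, the same construction from the other end of the list gives $d^*(S)\ge0\ge d(S,\exp(-\varepsilon)\pi)$. If $S$ contains a good, the last term exceeds $d^*(S)$. If it does not, $d^*(S)<0$. ∎

**Lemma 9** *Let $F$ be $b$-tight. Let $\pi$ fit $F$ and have error at most $\delta$, where $\delta\le2\ln(nUM)$ is a power of two. Put $\varepsilon=\min(\delta,1)/4$. Suppose $8n^2R^{-b}\le\varepsilon$, and $|d^*(C)|\le R^{O(1)}\varepsilon$ for every component $C$ of $F$. Then one small instance with $O(m+n\delta/\varepsilon)$ arcs yields a potential that fits $F$ and has error at most $2\varepsilon$.*

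**Proof:** Let $\eta=\varepsilon/(2n)$. For $e\notin F$, choose a multiple $\hat c_e$ of $\varepsilon/R$ in $[s_e(\pi)+\eta/2,\ s_e(\pi)+\eta]$.

For each component $C$, define a convex piecewise linear function $\Psi_C$ on $[-\delta,\delta]$. For integer $q$, its slope on $[q\varepsilon,(q+1)\varepsilon]$ is a multiple of $\varepsilon/R$ between $d(C,\exp(q\varepsilon)\pi)$ and $d(C,\exp((q+1)\varepsilon)\pi)$. If $C$ contains no good, this slope is the integer $-w(C)$. Otherwise the two bounds differ by at least $\varepsilon\exp(-2\delta)/(nU)\ge2\varepsilon/R$, so such a multiple exists.

Writing $[v]$ for the component of $v$, solve
$$\min\sum_C\Psi_C(y_C)\quad\text{subject to}\quad |y_C|\le\delta,\qquad y_{[i]}-y_{[j]}\le\hat c_e\ \text{ for } e=(i,j)\notin F.$$
This program is feasible. Indeed, $\ln(\pi^*_v/\pi_v)$ varies by at most $nR^{-b}\le\eta/4$ on each component, so we may take $y_C$ to be its value at any vertex of $C$.

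The program is the dual of a minimum cost flow problem. In that problem, each component passes its net inflow to a root, at a cost given by the convex conjugate of $\Psi_C$. This takes $O(\delta/\varepsilon)$ arcs per component. Constraints with $\hat c_e>2\delta$ are redundant and are omitted, and all $\hat c_e$ are at least $-2\delta$. Every slope is within $M(\exp(2\delta)-1)\le R\varepsilon$ of $d^*(C)$. So the instance is small in units of $\varepsilon/R$.

Let $y$ and $\hat x$ be optimal. Then $\hat x_e>0$ only if the constraint of $e$ holds with equality, and $\partial\hat x(C)$ is a subgradient at $y_C$ of $\Psi_C$, extended by $+\infty$ outside $[-\delta,\delta]$.

Multiply $\pi$ by $\exp(y_C)$ on each component $C$. The resulting potential fits $F$ and satisfies condition 1 of Lemma 8. For condition 2, suppose its $z$-values exceed $\varepsilon$ on $C$. Then $y_C<\delta$, so $\partial\hat x(C)$ is at most the slope to the right of $y_C$. That slope is at most $d(C,\exp(y_C+\varepsilon)\pi)$, as required. The other case is symmetric. So the error is at most $\varepsilon+n\eta=3\varepsilon/2$. Finally, replace each $\exp(y_C)$ by a rational within a factor $\exp(\varepsilon/2)$ of it. ∎

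By starting from basic potentials, we can skip the scales at which nothing happens.

**Lemma 10** *Let $F$ be $b$-tight with $b\ge1$, and let every component of $F$ contain an edge. Suppose $I:=\min_C\operatorname{dep}d^*(C)\ge1$, the minimum being over these components. With $O(L)$ small instances of $O(m)$ arcs each, we either find $\pi^*$, or find an integer*
$$h'\ge\min(b-1,\ I+6)$$
*and a potential of error at most $R^{-h'}$. If $b=I=\infty$, we find $\pi^*$.*

**Proof:** Let $\varphi$ consist of the basic potentials of the trees of a spanning forest of $F$. Let $\zeta$ be an upper estimate, within a factor of two, of the largest of $R^{-b}$ and the numbers $-s_e(\varphi)$ for $e\notin F$. By Lemma 8 with $\hat x=0$, $\varepsilon=0$ and $\eta=\zeta$, the error of $\varphi$ is at most $n\zeta$. If $\zeta=0$, return $\varphi=\pi^*$.

On a component $C$, the values $\ln(\pi^*_v/\varphi_v)$ lie in an interval of length $nR^{-b}$ that contains $\ln(1+d^*(C)/w(C))$. So the error of $\varphi$ is also at most $nR^{-b}+2R^{-I}$. Since $s^*\ge0$, this gives
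$$\zeta\le4nR^{-b}+8R^{-I}.$$
In particular, $\zeta=0$ if $b=I=\infty$, and always $\operatorname{dep}\zeta\ge\min(b,I)-1$.

If $\zeta>0$, put $h'=\min(b-1,\operatorname{dep}\zeta+7)$, which satisfies the stated bound. Let $\delta_0$ be the least power of two that is at least $n\zeta$. Then $\delta_0\le\min(1,R^{8-h'})$, and $|d^*(C)|\le2M\delta_0$ for all $C$. Starting from $\varphi$, apply Lemma 9 as long as the error bound $\delta$ exceeds $R^{-h'}$. Its hypotheses hold because $\delta>R^{-h'}\ge\max(R^{1-b},R^{-8}\delta_0)$. Each application halves $\delta$, so there are at most $8L$ of them. ∎

## 7 Termination with market clearing prices

By Lemma 1, the all-ones potential has error at most $\ln(nUM)$. Applying Lemma 9 with $F=\emptyset$ a total of $O(L)$ times turns it into a potential of error at most $R^{-3}$. The algorithm starts from this potential. It keeps a set $\Lambda$ of levels, and every phase visits all of them.

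**Algorithm 1**

*Initialization:* $\pi\leftarrow$ the potential just described; $h\leftarrow3$; $\Lambda\leftarrow\{3\}$; $\ell_e\leftarrow0$ for all $e$.

*Repeat the following phase:*

1. *Discard* every edge $e=(i,j)$ with $\pi_j>(1+3R^{-h})u_{ij}\pi_i$, by setting $\ell_e\leftarrow\infty$.
2. Set $F\leftarrow\emptyset$, $b\leftarrow\infty$, $a\leftarrow0$. Repeat the following *iteration* until $a=h$.
   - Replace $a$ by the smaller of $\min\{a'\in\Lambda:a'>a\}$ and $3+\min_C\operatorname{dep}d(C,\pi)$, where $C$ ranges over the components of $F$. Add $a$ to $\Lambda$.
   - Apply Lemma 7 to the set $O=\{e\notin F:\ell_e\le a\}$ of *open* edges.
   - Set $F\leftarrow F\cup O_1$ and $b\leftarrow b'$. Set $\ell_e\leftarrow a$ for all $e\in O_2$.
3. If $b\ge1$, apply Lemma 10. If it finds $\pi^*$, stop. If it returns $h'>h$, adopt the new potential, set $h\leftarrow h'$ and add $h$ to $\Lambda$.

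Labels never decrease, and $h=\max\Lambda$ throughout.

**Lemma 11** *The Invariant holds throughout, the levels within a phase increase strictly, and the hypotheses of Lemmas 7 and 10 hold whenever they are applied. After Step 1, every undiscarded edge has $\operatorname{dep}s^*_e\ge h-1$. After Step 2, $I\ge h-2$.*

**Proof:** The Invariant holds initially, since $x^*_e\le M$. We have $|s_e(\pi)-s^*_e|\le2R^{-h}$. So a discarded edge has $s^*_e>0$ and hence $x^*_e=0$, while any other edge has $s^*_e\le5R^{-h}$.

Single vertices have $|d(v,\pi)|\le R$, so the first level is at least $2$. No level exceeds $h$. The three hypotheses of Lemma 7 follow from $a\le h$, the definition of $O$, and the choice of $a$. Its conclusion keeps $F$ $b$-tight and justifies the new labels.

After the iteration at level $a$,
$$x^*_e\le R^{1-a}\quad\text{for all } e\notin F.\tag{3}$$
Hence every component has $|d^*(C)|\le mR^{1-a}$ and $|d(C,\pi)|\le R^{2-a}$. So the next level is at least $a+1$.

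For $a=h\ge3$, the same bound gives $I\ge h-2\ge1$. By (3) and Lemma 1, every vertex is then incident to an edge of $F$. So Lemma 10 applies, and Step 3 preserves the Invariant. ∎

**Lemma 12** *After $T$ phases, $|\Lambda|\le O(\sqrt\nu)+2T$.*

**Proof:** At most $K$ levels are at most $K$. In each phase, set aside the first level above $K$ and the level added in Step 3.

Any other new level $a$ directly follows a level above $K$. It satisfies $a=3+\operatorname{dep}d(C,\pi)<h$ for some component $C$, and by (3) this component is detached for $x^*$. Moreover, $|d(C,\pi)|>R^{2-a}$, while $|d(C,\pi)-d^*(C)|\le2MR^{-h}$. So $\operatorname{dep}d^*(C)$ is within one of $a-3$. By Lemma 6, there are $O(\sqrt\nu)$ such values of $a$. ∎

To measure progress, we count only the depths that matter. Call an integer *critical* if it is the depth of a slack $s^*_e$, or of $d^*(S)$ for a set $S$ detached for $x^*$. Let
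$$\mathcal D=\{1,\dots,K+4\}\ \cup\bigcup_{t\text{ critical}}\{t+1,\dots,t+6\}.$$
By Lemmas 5 and 6, $|\mathcal D|=O(N)$.

Let $\beta(t)$ be the number of elements of $\mathcal D$ that are at most $t$, and let $\alpha(t)$ be the number of elements of $\Lambda$ that are at most $t$. The function $\beta$ is fixed and nondecreasing, and $\beta(t-1)\ge\beta(t)-1$. The values of $\alpha$ can only grow as the algorithm runs.

Just after Step 1 of a phase, define $\Phi$ as the minimum of the number
$$\beta(h)+\alpha(h)$$
and the numbers
$$\beta(\operatorname{dep}s^*_e)+\alpha(\ell_e)\qquad\text{for undiscarded edges } e \text{ with } s^*_e>0.$$

**Lemma 13** *From one phase to the next, $\Phi$ increases by at least $3$.*

**Proof:** Consider a phase that is not the last. Let $\Phi$ and $h$ be the values at its start, and let $h^+$ be the value of $h$ in the next phase. Take $\alpha$ as it stands at the end of Step 2. At that moment $\Lambda$ is exactly the set of levels visited in this phase, so $\alpha(a)$ increases by one from each iteration to the next.

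We first show by induction that after the iteration at level $a$,
$$b=\infty\qquad\text{or}\qquad\beta(b)+\alpha(a)\ge\Phi+5.\tag{4}$$
Lemma 7 gives $b'\ge\min(b,b_O+6)-1$. If this minimum is infinite, so is $b'$. If it equals a finite $b$, then $\beta(b')\ge\beta(b)-1$, and the increase of $\alpha(a)$ makes up for the loss. Otherwise it equals $\operatorname{dep}s^*_f+6$ for an open edge $f$ with $s^*_f>0$. The depth of $s^*_f$ is critical, and the label of $f$ was at most $a$ at the start of the phase. Therefore
$$\beta(b')+\alpha(a)\ge\beta(\operatorname{dep}s^*_f)+5+\alpha(a)\ge\Phi+5.$$
This proves (4).

Next we show that
$$\beta(h^+)+\alpha(h)\ge\Phi+4.\tag{5}$$
With $b$ and $I$ as at the end of Step 2, we have $h^+\ge\min(b-1,I+6)$. This follows from Lemma 10 if $b\ge1$, and is trivial otherwise. The minimum is finite, because the algorithm did not stop. If it equals $b-1$, then (5) follows from (4) with $a=h$.

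Otherwise $h^+\ge I+6\ge h+4$, and the interval $(h,h^+]$ contains four elements of $\mathcal D$. If $h\le K$, they are $h+1,\dots,h+4$. If $h>K$, the components of $F$ are detached by (3), so $I$ is critical and they are $I+3,\dots,I+6$. Thus $\beta(h^+)\ge\beta(h)+4$, which gives (5).

By (5), the first term in the next value of $\Phi$ is at least $\Phi+4$. It remains to consider an edge $e$ with $s^*_e>0$ that is still undiscarded after the next Step 1.

Suppose $e$ joined $F$ at level $a$. The value of $b$ after that iteration is at most $\operatorname{dep}s^*_e$, and so it is finite. The label of $e$ is at least the preceding level, if there is one, so $\alpha(\ell_e)\ge\alpha(a)-1$. By (4), the term of $e$ is at least $\Phi+4$.

Suppose $e$ did not join $F$. Then $\ell_e=h$, and $\operatorname{dep}s^*_e\ge h^+-1$ by Lemma 11. By (5), the term of $e$ is at least $\Phi+3$. ∎

**Corollary 14** *Algorithm 1 finds $\pi^*$ in $O(N)$ phases, and $|\Lambda|=O(N)$ throughout.*

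**Proof:** Initially $\Phi\ge0$. If the algorithm has not stopped after $T$ phases, Lemmas 12 and 13 give
$$3T\le\Phi\le|\mathcal D|+|\Lambda|\le O(N)+2T.$$
So $T=O(N)$, and Lemma 12 bounds $|\Lambda|$. ∎

## 8 Establishing the running time

A phase may have many iterations, but the labels limit their total size.

**Lemma 15** *Algorithm 1 solves small instances with $O(mNL)$ arcs in total. It performs $O(mNL^2)$ further arithmetic operations and comparisons, all on rationals of polynomial length.*

**Proof:** Within a phase, an edge is open in consecutive iterations. Its label increases strictly in each of them, except possibly the first and the last. Finite labels lie in $\Lambda\cup\{0\}$. By Corollary 14, each edge is therefore open $O(N)$ times over the whole run. So the instances of Step 2 have $O(mN)$ arcs in total. The initialization and each execution of Step 3 contribute $O(mL)$ arcs.

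During Step 2, we store for each component of $F$ its vertex list, a spanning tree, and a potential with zero slack on that tree and value $1$ at one vertex. When two components merge, we rescale the one with fewer vertices. We keep the numbers $|d(C,\pi)|$ in a heap, and we sort the edges by label at the start of the phase. All this costs $O(m\log n)$ per phase. The potential $\varphi$ in Lemma 7 then needs only one multiplier per vertex of $H$, so the ratios $\exp(c_e)$ are found in time linear in $|O|$.

The logarithms, and the numbers $\exp(y)-1$ in Lemma 9, are needed only to relative accuracy $R^{-O(1)}$. Range reduction and Taylor series give this in $O(L)$ operations each. Rounding to an $O(L)$-bit integer takes $O(L)$ operations by bisection. Thus each arc of each instance costs $O(L)$ operations.

The numbers $\gamma$ and $\zeta$ estimate $R^{-b}$ or logarithms of rationals of height $R^{O(\nu)}$, by Lemma 2 and because paths have at most $2\nu$ edges. Hence $h$ and all finite values of $|b|$ are $O(\nu)$, and the depths we need are found by binary search. Every potential $\pi$ is obtained from the all-ones potential or from basic potentials by $O(L)$ multipliers of polynomial length. So all numbers have polynomial length. ∎

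### 8.1 Finding the allocation

Given $\pi^*$, one max-flow computation would produce the allocation. Its capacities would be long numbers, however, so we use small instances here too.

**Lemma 16** *Given $\pi^*$, an equilibrium flow can be found with $O(\sqrt\nu)$ small instances of $O(m)$ arcs each and $O(m\sqrt\nu L)$ further operations.*

**Proof:** We use only tight edges. We maintain a rooted spanning forest $T$, initially without edges. Let $x^T$ be the unique vector supported on $T$ with $\partial x^T(v)=d^*(v)$ at every vertex other than the roots. Its value on an edge of $T$ is $\pm d^*(S)$, where $S$ is the subtree below that edge. Let $\Delta$ be the largest of the numbers $-x^T_e$ and the numbers $|d^*(C)|$ for trees $C$ of $T$. If $\Delta=0$, then $x^T$ is an equilibrium flow.

Otherwise let $t=\operatorname{dep}\Delta$ and $\theta=R^{-t-2}$. The positive part $x^+$ of $x^T$ satisfies $\sum_v|\partial x^+(v)-d^*(v)|\le3n\Delta$. We seek a vector $y$ of multiples of $\theta$ with
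$$x^++y\ge0,\qquad|y_e|\le R^{1-t},\qquad|\partial(x^++y)(v)-d^*(v)|\le n\theta.$$
Such a vector exists: take the paths in a conformal decomposition of $x^*-x^+$, and round their sum up on each edge. In units of $\theta$, finding $y$ is a small instance.

Next we make the support of $x^++y$ acyclic. Insert its edges outside $T$ into the forest one at a time. If an edge closes a cycle, push flow around the cycle in the direction that decreases this edge, until some decreasing edge reaches zero, and drop the edge that did. With dynamic trees [15], this takes $O(m\log n)$ operations. Each push is at most $R^{1-t}$.

Let $T'$ be the resulting forest. It supports a nonnegative flow whose imbalance at each vertex is at most $n\theta$, so $x^{T'}$ is within $n^2\theta$ of that flow. Hence the new value of $\Delta$ is at most $n^2\theta\le R^{-t-1}$, and
$$\|x^{T'}-x^T\|_\infty\le(m+3)R^{1-t}.$$
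Replace $T$ by $T'$ and repeat. The depth $t$ starts at $-1$ or more and increases strictly. Since $\Delta$ ranges over a finite set, the process ends with an equilibrium flow $x$.

Summing the changes shows that $\|x-x^T\|_\infty\le R^{2-t}$ in the round with depth $t$. In that round, $\Delta=|d^*(S)|$ for a tree or subtree $S$ all of whose boundary edges have $x^T_e\le0$. If $t\ge K+2$, then $S$ is detached for $x$. By Lemma 6, the number of rounds is at most $K+3+O(\sqrt\nu)$. ∎

Combining Lemmas 15 and 16 with the flow algorithms of [3] and [18], we obtain the main result.

**Theorem 17** *Consider a linear Fisher market with integer utilities at most $U$ and positive integer budgets of sum $M$, in which every buyer values some good and every good is valued by some buyer. Let it have $n$ buyers and goods in all, $\nu$ of them on the smaller side, and $m$ nonzero utilities. Let $L=\Theta(\log(nUM))$.*

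*Exact equilibrium prices and allocations can be computed deterministically by solving minimum cost flow instances with $O(L)$-bit integer data and*
$$O\big(mL\sqrt{\nu\log2\nu}\big)$$
*arcs in total, together with $O(mL^2\sqrt{\nu\log2\nu})$ arithmetic operations and comparisons on rationals of polynomial length. The total number of operations is $m^{1+o(1)}\sqrt\nu\,L^{O(1)}$ deterministically, and $m\sqrt\nu\,L^{O(1)}$ in expectation for a Las Vegas algorithm.*

## 9 Discussion

For polynomially bounded data, Theorem 17 gives an almost linear number of operations whenever one side of the market has $n^{o(1)}$ members. Can the factor $\sqrt\nu$ be removed in general? Our algorithm reexamines every undiscarded edge in every phase. This includes the tight edges that carry no money in any equilibrium, and avoiding them seems to require a dynamic data structure.

A second question concerns bit complexity. The flow instances contain only short integers, but the operations that set them up involve long rationals, and we have counted each as one step. Listing the exact prices may itself take about $n\nu\log U$ bits, whereas the forest found in Lemma 16 determines the equilibrium and takes only $O(n\log n)$ bits. It would be interesting to find this forest in $m\sqrt\nu\,L^{O(1)}$ bit operations.

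## References

[1] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 49(7), 2003.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023.

[4] H. Chen, C. Jiang, and A. M.-C. So. Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759, 2025.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

[6] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. *Journal of the ACM*, 55(5), 2008.

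[7] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30:165–168, 1959.

[8] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4), 1990.

[9] S. Jiang, L. Li, A. Sidford, and C. Zhang. Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.

[10] A. Karczmarz, W. Nadara, and M. Sokołowski. Exact shortest paths with rational weights on the word RAM. In *Proceedings of SODA*, 2024.

[11] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2), 1993.

[12] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proceedings of STOC*, 2010.

[13] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[14] V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 3(4), 2009.

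[15] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[16] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3), 1985.

[17] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45(5), 2016.

[18] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[19] Y. Ye. A path to the Arrow–Debreu competitive market equilibrium. *Mathematical Programming*, 111, 2008.
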